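# Gradient-related descent takes quasi-polynomial time on Lipschitz convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional proximal point method (DPPM) replaces the proximal subproblem with a search along one gradient-related direction, with the aim of keeping a rate that does not depend on smoothness. This paper determines what such directions can achieve. We consider all deterministic line-search methods that obey an angle condition and an Armijo condition. They may use unlimited memory and exact knowledge of the objective on every search line. For Lipschitz convex functions whose smoothness constant lies between a quasi-polynomial and an exponential in $1/\epsilon$, the optimal number of iterations is $\epsilon^{-\Theta(\log(1/\epsilon))}$. The subgradient method needs only $O(\epsilon^{-2})$. For $\nu$-Hölder continuous gradients, the optimal rate is $k^{-3\nu/2+o(1)}$, against $k^{-(1+3\nu)/2}$ for unrestricted methods. Without a modulus of continuity for the gradient, there is no rate at all. Every upper bound is attained by a DPPM.

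## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, with minimum $f^*$. We assume that every point of $\Omega_0=\{x: f(x)\le f(x^0)\}$ lies within distance $R$ of a minimizer. The proximal point method with parameter $t$ satisfies
$$f(x^k)-f^*\le R^2/(2tk), \tag{1}$$
however rapidly $\nabla f$ varies [3]. Each of its updates solves an $n$-dimensional problem. Chung, Ho and Hwang [1] introduced the one-dimensional DPP-update
$$x^{k+1}=x^k+w_k\bar p_k,\qquad w_k=\arg\min_{w\ge0}\ \frac{w^2}{2t_k}+f(x^k+w\bar p_k),$$
and argued that gradient-related directions $\bar p_k$ preserve (1). We ask how much of (1) survives under the best possible choice of such directions.

A *line-search method* is a deterministic rule that knows the parameters of the problem class and remembers everything it has seen. At iteration $k$, it receives $\nabla f(x^k)$ and chooses a direction $\bar p_k$. It then receives the restriction of $f$ to the line $x^k+\mathbb R\bar p_k$ and chooses $w_k\ge0$. For $c\in(0,1)$, we call it a *$c$-descent method* if
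$$f(x^k)-f(x^{k+1})\ \ge\ c\,\|\nabla f(x^k)\|\,\|x^{k+1}-x^k\|\quad\text{for all }k. \tag{2}$$
This is the strong descent condition of Absil, Mahony and Andrews [4]. It combines the uniform version of gradient-relatedness with the Armijo condition (Lemma 1).

For $G$-Lipschitz functions with $L$-Lipschitz gradients, put
$$\Lambda=GR/\epsilon,\qquad \kappa=LR^2/\epsilon .$$
Let $N_c(\Lambda,\kappa)$ be the least $N$ such that, in every dimension, some $c$-descent method guarantees $f(x^N)-f^*\le\epsilon$. By rescaling, this number depends on $G,L,R,\epsilon$ only through $\Lambda$ and $\kappa$, and it is nondecreasing in both. We prove three results.

- **Lipschitz functions (Theorem 7).** For large $\Lambda$, $\Lambda^{-1/30}\le c\le\frac12$ and $\Lambda\le\kappa\le e^\Lambda$,
$$\log N_c(\Lambda,\kappa)\ \asymp\ \min\Big\{\log\kappa,\ \frac{\log^2\Lambda}{\log(1/c)}\Big\}.$$
For fixed $c$ and large $\kappa$ in this range, the complexity is $\Lambda^{\Theta(\log\Lambda)}$. Without (2), it is $O(\Lambda^2)$.
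- **Hölder continuous gradients (Theorem 9).** For every $c$ and every exponent $\nu\in(0,1]$, the optimal rate is $k^{-3\nu/2+o(1)}$. Thus the exponent of $k$ in (1) is attainable exactly when $\nu\ge2/3$.
- **Continuous gradients (Theorem 4).** If only $G$ and $R$ are bounded, the best accuracy that can be guaranteed in any fixed number of iterations is $\Theta(cGR)$.

Section 2 discusses earlier work, and Section 3 develops three tools. Section 4 treats continuous gradients, and Section 5 establishes the rates. The two longer proofs are in the appendices.

**Notation:**
- $\|\cdot\|$ is the Euclidean norm, and $\bar p$ is a unit vector.
- Vector inequalities and positive parts $(\cdot)_+$ are coordinatewise.
- $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

## 2 Related works

Angle and Armijo conditions are the standard safeguards of line-search algorithms [5], including recent momentum methods [6]. Particular algorithms of this kind are known to stall near nonsmooth points. Wolfe [7] showed this for steepest descent with exact line search, and Asl and Overton [8] for an Armijo–Wolfe search. Those examples fix the direction rule, whereas our lower bounds cover every rule.

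Without (2), the optimal rate for $\nu$-Hölder continuous gradients is $k^{-(1+3\nu)/2}$, for $0\le\nu\le1$ [10, 11, 12]. A monotone method built from exact line searches attains it [13]. Hence neither monotonicity nor one-dimensional searching causes the losses found here. The recent lower bounds in [14, 15, 16] concern a different restriction: gradient descent with predetermined step-sizes on smooth functions. Hwang and Yueh [2] state (1) for the DPPM with steepest descent directions. Theorem 4 shows that this estimate, and its counterpart in [1, Section 5.1], cannot hold as stated.

Several of our ingredients are borrowed. The pass in Section 3.2 is Wolfe's conjugate subgradient iteration [7]. Aggregated affine minorants come from bundle methods [17], and Algorithm 2 is a damped, safeguarded relative of Nesterov's method [18]. Resisting oracles, adaptive rotations and chains of affine functions go back to Nemirovski and Yudin [10]. Local smoothing follows [12], and Theorem 4 uses a tridiagonal chain as in [18]. Blanchard [19] used nested instances with multiplying costs to prove memory lower bounds. In our construction, it is condition (2) that forces the costs to multiply.

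## 3 Characterizing gradient-related updates

### 3.1 Step-size

**Lemma 1.** *Let $x^+=x+w\bar p$ with $w>0$.*

*(i) The angle condition $-\nabla f(x)^\top\bar p\ge c_0\|\nabla f(x)\|$ and the Armijo condition $f(x)-f(x^+)\ge-c_1w\nabla f(x)^\top\bar p$ together imply (2) with $c=c_0c_1$. Conversely, (2) implies both, with $c_0=c_1=c$.*

*(ii) If $-\nabla f(x^+)^\top\bar p\ge c\|\nabla f(x)\|>0$, then (2) holds, and $x^+$ is the DPP-update with $t=w/|\nabla f(x^+)^\top\bar p|$.*

*Proof.* Convexity gives
$$-w\nabla f(x^+)^\top\bar p\le f(x)-f(x^+)\le-w\nabla f(x)^\top\bar p\le w\|\nabla f(x)\|,$$
from which the asserted inequalities follow. With the stated $t$, the derivative of the DPP objective vanishes at $w$. ∎

### 3.2 Search direction

Given $\sigma,\delta>0$, a *pass* sets $d=\nabla f(x)$ and repeats the following steps while $\|d\|>\sigma+\delta$.

1. Run an auxiliary routine, if one is specified. It may move $x$.
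2. Put $\bar p=-d/\|d\|$. Replace $x$ by $x+w\bar p$, where $w\ge0$ is least with $-\nabla f(x+w\bar p)^\top\bar p\le\sigma$.
3. Replace $d$ by the shortest vector on the segment $[d,\nabla f(x)]$.

The number $w$ exists because $f$ is bounded below. Step 2 lowers $f$ by at least $\sigma w$. If $w>0$ and $\sigma\ge c\|\nabla f(x)\|$ at the start of that step, then Lemma 1(ii) applies.

**Lemma 2.** *Let $f$ be $G$-Lipschitz. A pass has at most $4(G/\delta)^4$ repetitions. Let $P$ be the length of its path, including auxiliary moves. At its final point $x$, there is an affine function $a\le f$ with*
$$\|\nabla a\|\le\sigma+\delta,\qquad f(x)-a(x)\le2GP .$$
*If $\nabla f$ is $L$-Lipschitz, then also $\|\nabla f(x)\|\le\sigma+\delta+LP$.*

*Proof.* In Step 3, $g=\nabla f(x)$ satisfies $d^\top(d-g)\ge\delta\|d\|$ and $\|g-d\|\le2G$. With $\mu=\delta\|d\|/(4G^2)\le1$,
$$\|d+\mu(g-d)\|^2\le\|d\|^2-\frac{\delta^2\|d\|^2}{4G^2}\le\|d\|^2-\frac{\delta^4}{4G^2}.$$
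This bounds the number of repetitions. The final $d$ is a convex combination of gradients at points within distance $P$ of $x$, which gives the last assertion. Let $a$ be the same combination of the tangent planes at those points. Each plane has error at most $2GP$ at $x$. ∎

### 3.3 Information supplied by a line search

Our lower bounds use the following game. An adversary holds a convex $C^1$ function $\phi$ on $\mathbb R^I$, where $I$ is finite. Put $\mathcal T_0=\emptyset$. At each time $k=0,\dots,N$, the adversary is shown a vector $u^k$ supported in $\mathcal T_k$. It may replace $\phi$ by another convex $C^1$ function that has the same values and gradients at all vectors supported in $\mathcal T_k$. It then sets
$$\mathcal T_{k+1}=\mathcal T_k\cup\operatorname{supp}\nabla\phi(u^k).$$
Coordinates outside $\mathcal T_k$ are called *untouched* at time $k$.

**Lemma 3.** *Fix an adversary and a line-search method started at $0\in\mathbb R^{|I|+N}$. There are a play of the game, with final function $\phi$, and a matrix $U$ with orthonormal columns such that the iterates of the method on $f(x)=\phi(U^\top x)$ satisfy $U^\top x^k=u^k$ for $k\le N$.*

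*Proof.* We choose the columns $q_i$ as their coordinates become touched. At time $k$, put $u^k_i=q_i^\top x^k$ for $i\in\mathcal T_k$, and let the adversary move. For $i\in\mathcal T_{k+1}\setminus\mathcal T_k$, choose new orthonormal columns orthogonal to $\bar p_0,\dots,\bar p_{k-1}$. Report the gradient $\sum_i\partial_i\phi(u^k)q_i$. On the line chosen next, report the values of $\phi$ at the vectors with coordinates $q_i^\top x$ for $i\in\mathcal T_{k+1}$ and zero otherwise. At the end, choose the remaining columns orthogonal to all $N$ directions.

Columns chosen after time $k$ are orthogonal to the $k$th line. Replacements made after time $k$ preserve values and gradients at vectors supported in $\mathcal T_{k+1}$. Hence every report is correct for the final $f$. ∎

## 4 Convergence analysis

**Theorem 4.** *Consider $G$-Lipschitz convex $C^1$ functions.*

*(i) A $c$-descent DPPM guarantees $f(x^N)-f^*\le4cGR$ with $N=O(c^{-6})$.*

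*(ii) For every $N$ and every $c$-descent method in dimension $2N+2$, there is a $C^\infty$ function in the class with $f(x^N)-f^*>cGR/160$. The same holds for every DPPM whose directions satisfy the angle condition with constant $c$, with arbitrary $t_k\in(0,\infty]$ and no Armijo condition.*

*Proof.* (i) Run $\lceil c^{-2}\rceil$ passes with $\sigma=\delta=cG$ and no auxiliary routine. Their total length is at most $GR/\sigma=R/c$, so one has length $P\le cR$. At its end, Lemma 2 gives $f(x)-f^*\le2GP+2\sigma R\le4cGR$.

(ii) Put $A=10/c$ and $\delta=2^{-N-1}$. For $y\in\mathbb R^{N+1}$, let $r_i=2y_i-y_{i-1}$, with $y_0=1$. Define
$$\psi(y)=\sqrt{\delta^2+\|r\|^2},\qquad \phi(z,y)=\sqrt{1+(z-2A)^2}+A\psi(y).$$
The linear part of $y\mapsto r$ has singular values in $[1,3]$. Thus $\phi$ is $4A$-Lipschitz and is at least the distance to its minimizer. Since $\phi(0)\le4A$, we may take $G=R=4A$. Other values follow by rescaling.

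Apply Lemma 3 with no replacements. Each gradient touches at most one further coordinate of $y$, in order, so $y^k_{N+1}=0$ for $k\le N$. Then $\sum_i2^{i-1}r_i=-1$, which implies $\|r\|\ge\delta$. Consequently $\|\nabla f(x^k)\|\ge A/\sqrt2$.

Let $\varphi(w)$ be the value of $\psi$ along the $k$th search line. We claim that
$$\varphi(0)-\varphi(w_k)\ge cw_k/5. \tag{3}$$
Under (2), the left side is at least $(c/\sqrt2-1/A)w_k$, which suffices.

For a DPP-update with $w_k>0$, the angle condition gives $\varphi'(0)\le-c/2$. The slope of $f$ at the end of the step is nonpositive, so $\varphi'(w_k)\le1/A=c/10$. The function $\varphi$ is convex and symmetric about its minimizer, so $\varphi(w_k)\le\varphi(0)$. Since $\varphi^2$ is quadratic,
$$\varphi(0)-\varphi(w_k)=-w_k\,\frac{\varphi(0)\varphi'(0)+\varphi(w_k)\varphi'(w_k)}{\varphi(0)+\varphi(w_k)}\ge w_k\Big(\frac c4-\frac c{20}\Big).$$
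This proves (3).

Summing (3) gives $\sum_{k<N}w_k\le5\psi(0)/c\le8/c$. Hence $|z^N-2A|\ge12/c$, and $f(x^N)-f^*\ge11/c>A=cGR/160$. ∎

For steepest descent directions, no rotation is needed. The function $\phi$ itself, which has bounded level sets, then violates (1) once $N>8A/t$.

## 5 Rate of convergence

By Theorem 4, a rate must depend on the continuity of the gradient. That example forces only a logarithmic dependence on $L$, so one might still hope for a bound polynomial in $\Lambda$ and $\log\kappa$. We now rule this out and determine the true dependence.

### 5.1 A family of hard functions

**Proposition 5.** *Let $K=2400/c$. Let $d\ge1$ and $M\ge K$ be integers, and put $G=4(2K)^d\sqrt M$. Suppose that $T\ge1$ satisfies*
$$T^{2/3}\ \ge\ M^{d+1}\big[600(2K)^d(1+\log_2T)\big]^d. \tag{4}$$
*Let $N<(M/K)^d$. For every line-search method in sufficiently high dimension, there is a convex $G$-Lipschitz function with $G^2$-Lipschitz gradient and $R=5T$ for which the following holds. If the first $N$ steps satisfy (2), then $f(x^N)-f^*>T/2$.*

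*Proof.* See Appendix A. ∎

The function describes a corridor of slope one, with gates that limit each step to about $1/M$ of its length. After a long step, the adversary reveals a smaller copy of the whole corridor that is $K$ times steeper. Condition (2) makes travel expensive while the gradient is large, so the method must traverse many such copies. Each level of nesting multiplies the work by about $M$ and the length by about $M^{3/2}$. It multiplies the Lipschitz constant only by $2K$.

### 5.2 Lipschitz functions

The matching algorithm is also nested. Before moving down a gentle slope, it calls itself to make the gradient small enough for (2). For $\Lambda,\kappa\ge2$, put
$$\gamma_j=c^{-j/2}\frac\epsilon R,\qquad \beta=1-\sqrt c,\qquad j_*=\Big\lceil\frac{2\log\Lambda}{\log(1/c)}\Big\rceil,$$
$$\lambda=\Big\lceil\log_2\frac{2\Lambda\kappa}{\beta\sqrt c}\Big\rceil,\qquad S=\Big\lceil\frac{49\lambda^2\Lambda}\beta\Big\rceil .$$

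> **Algorithm 1:** Reduce$(j)$
> 1. If $j=j_*$, return.
> 2. Put $\delta=\beta\gamma_j/(2S)$ and $\sigma_i=\gamma_{j-1}+i\delta$.
> 3. For $i=0,\dots,S-1$, run a pass with parameters $(\sigma_i,\delta)$ and auxiliary routine Reduce$(j+1)$. Return as soon as a pass ends with $\|\nabla f(x)\|\le\gamma_j$.

**Proposition 6.** *Reduce$(0)$ is a $c$-descent DPPM. It reaches accuracy $\epsilon$ within $(12\lambda\Lambda/\beta)^{10j_*}$ iterations.*

*Proof.* We show by downward induction that Reduce$(j)$ returns with $\|\nabla f(x)\|\le\gamma_j$. For $j=j_*$, this holds because $\gamma_{j_*}\ge G$.

Let $j<j_*$. Each line search made directly by Reduce$(j)$ starts with $\|\nabla f(x)\|\le\gamma_{j+1}$. Its threshold satisfies $\sigma_i\ge\gamma_{j-1}=c\gamma_{j+1}$, so Lemma 1(ii) applies.

Nested calls use thresholds at least $\gamma_j\ge\sigma_i$. Hence every move during pass $i$ lowers $f$ by at least $\sigma_i$ per unit length. Let $P_i$ be the length of pass $i$. Then $P_0\le GR/\gamma_{-1}=\Lambda R/\sqrt c$.

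Let $a$ be the minorant that Lemma 2 provides at the end of pass $i$, so that $\|\nabla a\|\le\sigma_{i+1}$. For $t\ge0$, the nonnegative function $f-a$ decreases by at least $t\delta$ per unit length during pass $i+1+t$. Therefore
$$\sum_{t\ge1}t\delta P_{i+1+t}\le2GP_i .$$
Put $b=\lceil\sqrt{8G/\delta}\rceil$. Unless the call returns earlier, one of the next $b+1$ passes has length at most $P_i/2$. Since $G/\delta\le2S\Lambda/\beta$,
$$\lambda(b+1)\le6\lambda\sqrt{S\Lambda/\beta}\le6S/7\le S-1 .$$
Thus the call either returns earlier or reaches a pass with $P_i\le2^{-\lambda}P_0\le\beta R/(2\kappa)$. At the end of that pass,
$$\|\nabla f(x)\|\le\sigma_S+LP_i\le\gamma_j-\frac{\beta\gamma_j}2+\frac{\beta\gamma_0}2\le\gamma_j .$$
This completes the induction. Reduce$(0)$ therefore ends with $f(x)-f^*\le\gamma_0R=\epsilon$.

By Lemma 2, each call makes at most $B=4S(2S\Lambda/\beta)^4$ line searches and as many nested calls. The total is at most $2B^{j_*}$. The stated bound follows from $S\le50\lambda^2\Lambda/\beta$. ∎

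**Theorem 7.** *There is an absolute constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, $\Lambda^{-1/30}\le c\le\frac12$ and $\Lambda\le\kappa\le e^\Lambda$,*
$$\log N_c(\Lambda,\kappa)\ \asymp\ \min\Big\{\log\kappa,\ \frac{\log^2\Lambda}{\log(1/c)}\Big\}.$$
*For fixed $c\in(\frac12,1)$, the same holds with constants depending on $c$.*

*Proof.* Gradient descent with step-size $1/(2L)$ satisfies Lemma 1(ii) with constant $\frac12$ and needs $O(\kappa)$ iterations. In the stated range $\lambda=O(\Lambda)$, so Proposition 6 gives the other upper bound.

For the lower bound, apply Proposition 5 with
$$M=\lfloor\Lambda^{1/10}\rfloor,\qquad d=\Big\lfloor\min\Big\{\frac{\log M}{\log(2K)},\ \frac{\log\kappa}{10\log M}\Big\}\Big\rfloor,\qquad T=M^{6d}.$$
For large $\Lambda$, we have $2K\le\sqrt M$, so $1\le d\le\log_2M$. Also $(2K)^d\le M$. The bracket in (4) is then at most $600M(1+6\log_2^2M)\le M^2$, so (4) holds.

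With $\epsilon=T/2$, the two parameters of the hard function are
$$10G\le40M^{3/2}\le\Lambda,\qquad 50G^2T\le800M^{6d+3}\le M^{10d}\le\kappa .$$
Hence $N_c(\Lambda,\kappa)\ge(M/K)^d\ge M^{d/2}$. The claim follows because $\log(2K)\asymp\log(1/c)$.

For $c>\frac12$, use $N_c\ge N_{1/2}$, Proposition 6, and gradient descent with step-size $(1-c)/L$. ∎

As an application, consider a variable-metric method with a fixed Armijo constant, whose matrices have condition number at most $\chi$. It satisfies (2) with $c=\Omega(1/\chi)$. By Theorem 7, an iteration bound $(\Lambda\log\kappa)^p$ requires $\chi\ge\Lambda^{\Omega(1/p)}$. This is consistent with the ill-conditioning observed when BFGS succeeds on nonsmooth problems [9].

### 5.3 Functions with Hölder continuous gradients

Put $\theta=(1-c)/3$ and $h=\theta^2/24$. The next algorithm needs only the inequality
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+h\epsilon/R\quad\text{for all }x,y. \tag{5}$$
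Assume that $\kappa=LR^2/\epsilon\ge2$. Divide $f$ and $\epsilon$ by $L$, so that $L=1$, and put $m=\max\{1/h,(2\kappa/h)^{1/3}\}$.

> **Algorithm 2.** Start with $x=x^0$ and $d=0$, and repeat:
> 1. If $d\ne0$ and $\|\nabla f(x)-d\|\le\theta\|d\|$, take the largest $\alpha\in[0,(m-1)h]$ with $\nabla f(x-\alpha d)^\top d\ge(1-2\theta)\|d\|^2$. Otherwise take $\alpha=0$.
> 2. Move to $y=x-\alpha d$, and put $g=\nabla f(y)$. Stop if $\|g\|\le\epsilon/R$.
> 3. Move to $x^+=y-hg$. Put $d^+=d+\eta(g-d)$, where $\eta=(\alpha+h)/(m^2h)$.

**Proposition 8.** *Under (5), Algorithm 2 is a $c$-descent DPPM. It reaches accuracy $\epsilon$ in $O(\kappa^{2/3}\log\kappa)$ iterations, with a constant depending only on $c$.*

*Proof.* See Appendix B. ∎

**Theorem 9.** *Fix $c\in(0,1)$ and $\nu\in(0,1]$. Consider convex functions with $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$, and put $\kappa_\nu=HR^{1+\nu}/\epsilon$. As $\kappa_\nu\to\infty$, the optimal number of iterations of a $c$-descent method is*
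$$\kappa_\nu^{\,2/(3\nu)+o(1)}.$$

*Proof.* Define $\rho$ by $H\rho^\nu=h\epsilon/R$. Then (5) holds with $L=H\rho^{\nu-1}$, for which $\kappa=h(\kappa_\nu/h)^{1/\nu}$. Proposition 8 gives the upper bound.

For the lower bound, fix $d$ and take $T=M^{3(d+2)/2}$ in Proposition 5. Condition (4) holds for all large $M$. The hard function satisfies
$$\|\nabla f(x)-\nabla f(y)\|\le\min\{2G,\ G^2\|x-y\|\}\le2G^2\|x-y\|^\nu .$$
With $\epsilon=T/2$, its Hölder parameter is at most
$$100G^2T^\nu=1600(2K)^{2d}M^{1+3\nu(d+2)/2}.$$
Choose the largest $M$ for which this is at most $\kappa_\nu$. The number of iterations is then at least $(M/K)^d=\Omega\big(\kappa_\nu^{\,d/(1+3\nu(d+2)/2)}\big)$. This exponent tends to $2/(3\nu)$ as $d\to\infty$. ∎

In terms of rates, condition (2) costs a factor $k^{1/2+o(1)}$ for every $\nu$. When $\nu<1/3$, every $c$-descent method has a worse guarantee than the subgradient method.

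## 6 Conclusions

One-dimensional proximal updates along uniformly gradient-related directions do not inherit the smoothness-free rate of the proximal point method. Under sufficient decrease, the optimal complexity is quasi-polynomial for nearly nonsmooth Lipschitz functions, and it has exponent $2/(3\nu)$ on Hölder classes.

Some questions remain open. We have not determined the constant in the exponent of Theorem 7, nor the exact growth in $\kappa$ beyond $e^\Lambda$. Our lower bounds concern deterministic methods in high dimension that evaluate gradients only at their iterates. For a DPPM without an Armijo condition, we have proved only the lower bound of Theorem 4.

## Appendix A. Proposition 5

Write $T_0$ for the number $T$ in the statement. Put
$$J=1+\log_2T_0,\quad \Gamma_j=2(2K)^j,\quad \eta_j=2/\Gamma_j,\quad G_j=2\Gamma_j\sqrt M,\quad Q=300\Gamma_dJ .$$
Then $G=G_d$. Define $\mathcal N(u)=\{u'\ge u:\ \|u'-u\|\le1/G\}$.

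### A.1 Corridors

A *corridor* of depth $j\le d$ and size $T\in[1,T_0]$ consists of a function $\Phi$ and a positive vector $v$. At depth $0$, there is one coordinate $z$, with $\Phi=-z$ and $v=1$.

For $j\ge1$, put $s_0=(34\Gamma_j^2JT)^{1/3}>1$. A *slot* is a pair $B=(s,b)$, where $s=2^is_0\le T$ for an integer $i\ge0$, and $b\le2T$ is a positive integer multiple of $s$. Define
$$E_B=(s/s_0)^{3/2},\qquad r_B=E_B/s,\qquad t_B(z)=r_B(z-b).$$
There are at most $J$ values of $s$, each with at most $2T/s$ slots. Since $r_B^2=s/s_0^3$,
$$17\sum_Br_B^2\le\Gamma_j^{-2}. \tag{6}$$
In particular, $1\le E_B\le T$ and $Kr_B\le1$.

Each slot carries its own corridor $(\Phi_B,v_B)$ of depth $j-1$ and size $E_B$, on a separate block of coordinates $u_B$. It also carries one extra coordinate $y_B$. The full vector $u$ consists of $z$, coordinates $\omega_1,\dots,\omega_{2M}$, and all pairs $(y_B,u_B)$.

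The *lag* $\xi(u)$ is the vector with entries
$$\big(t_B(z)-y_B\big)_+\ \text{ in position }y_B,\qquad \big((2t_B(z)-40E_B)v_B-u_B\big)_+\ \text{ in positions }u_B,$$
and zeros elsewhere. Each slot is either *on* or *off*. The function $\Phi$ is the maximum of the following terms:

- the lag term $-z+\Gamma_j\|\xi(u)\|$;
- a slot term $-z+K\big(t_B(z)+\Phi_B(u_B)-1\big)$ for each slot that is on;
- the gate terms $-iT/M-\Gamma_j\sqrt{2M}\,\omega_i$, for $1\le i\le2M$.

The vector $v$ has entry $1$ at $z$, entry $(\Gamma_j\sqrt{2M})^{-1}$ at each $\omega_i$, entry $r_B$ at $y_B$, and entries $2r_Bv_B$ at $u_B$. It does not depend on which slots are on.

**Lemma 10.** *The following hold whichever slots are on.*

*(i) $\Phi$ is convex and $G_j$-Lipschitz, and each of its terms is nonincreasing in every coordinate. Moreover, $\Phi(0)=0$, $\Phi\ge-z$, $\|v\|\le2$, and $\Phi(u+\tau v)\le\Phi(u)-\tau$ for $\tau\ge0$.*

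*(ii) If $(y_B,u_B)=0$, then switching $B$ on does not change $\Phi$ on $\mathcal N(u)$.*

*(iii) If also $z\le b-s$, then every subgradient of $\Phi$ at a point of $\mathcal N(u)$ vanishes on $(y_B,u_B)$.*

*Proof.* (i) We use induction on $j$. By (6), $\|v\|^2\le1+2\Gamma_j^{-2}$, and $\Gamma_j\|\xi\|$ is $1$-Lipschitz in $z$. Together with $Kr_B\le1$, this gives monotonicity. All terms are convex. The three kinds have Lipschitz constants at most $2+\Gamma_j$, $2+G_j/2$ and $\Gamma_j\sqrt{2M}$, each of which is at most $G_j$.

At $u=0$, the lag term is zero and the other terms are negative. Adding $\tau v$ leaves $\xi$ unchanged and does not increase $t_B+\Phi_B$. Hence it lowers every term by at least $\tau$.

(ii) At $u'\in\mathcal N(u)$, we have $\Phi_B(u'_B)\le0$ and $y'_B\le1$. Therefore
$$K\big(t_B(z')+\Phi_B(u_B')-1\big)\le\Gamma_j\big(t_B(z')-y'_B\big)_+ ,$$
so the slot term does not exceed the lag term.

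(iii) At such a point $t_B(z')<0$. All lag entries of $B$ have strictly negative arguments, and its slot term lies strictly below the lag term. Thus $\Phi$ is locally independent of $(y_B,u_B)$. ∎

### A.2 The adversary

Take a corridor of depth $d$ and size $T_0$, with all slots at all depths initially off. Put $F=\max\{\Phi,-2T_0\}$, and let
$$\phi(u)=\min_{u'}\Big\{F(u')+\frac{G^2}2\|u'-u\|^2\Big\}$$
be its Moreau envelope. It is convex and $G$-Lipschitz, its gradient is $G^2$-Lipschitz, and $F-\frac12\le\phi\le F$.

The minimizer $\hat u$ satisfies $\nabla\phi(u)=G^2(u-\hat u)\in\partial F(\hat u)$. Since $F$ is nonincreasing and $G$-Lipschitz, $\hat u\in\mathcal N(u)$. Thus $\phi(u)$ and $\nabla\phi(u)$ depend only on the restriction of $F$ to $\mathcal N(u)$.

Every corridor of positive depth in the construction keeps a number $W$, initially $0$. Let $T$ be its size and $z_k$ its $z$-coordinate at time $k$. If $W<T$ and $\alpha=z_k-W>0$, the adversary performs an *advance*:

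- If $\alpha<8s_0$ or $\alpha>T$, it sets $W\leftarrow z_k$.
- Otherwise it *selects* the slot $(s,b)$ with $8s\le\alpha<16s$ and $W+s\le b<W+2s$. It switches this slot on if all the slot's coordinates are untouched. It then sets $W\leftarrow b+40s$.

By Lemma 10(ii), these switches are legal moves in the game of Section 3.3. Fix the play supplied by Lemma 3. From now on, all functions are those at the end of this play.

### A.3 The cost of traversing a corridor

Consider any corridor $\Phi$ in the construction, of depth $j$ and size $T$. Restrict $u^k$ and $\mathcal T_k$ to its coordinates. A *traversal* is a time interval $[k_0,k_1]$, together with numbers $\ell_k$, satisfying three conditions.

**(T1)** $\mathcal T_{k_0}=\emptyset$ and $\Phi(u^k)\le\ell_k$ throughout. Also $\ell_k>-T$ for $k<k_1$, and $\ell_{k_1}\le-T$.

**(T2)** If $k<k_1$ and $i\in\mathcal T_{k+1}\setminus\mathcal T_k$, then there is $u'\in\mathcal N(u^k)$ with $\Phi(u')\ge\ell_k-2$ at which $\Phi$ has a subgradient with nonzero $i$th entry.

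**(T3)** For $k<k_1$, with $D_k=\operatorname{dist}(u^k,\{\Phi\le\ell_k-1\})$,
$$\ell_k-\ell_{k+1}\ge\Big(\frac{c}{2(D_k+\eta_j)}-\frac2K\Big)\|u^{k+1}-u^k\| .$$

Lemma 10(i) gives $D_k\le2$. Since $\eta_j\le1$, the coefficient in (T3) is at least $c/7$. In particular, $\ell_k$ is nonincreasing.

**Lemma 11.** *Every traversal satisfies*
$$k_1-k_0\ \ge\ n_j(T):=\min\Big\{\Big(\frac MK\Big)^j,\ \frac{T^{2/3}}{MQ^j}\Big\}.$$

*Proof.* Since $\ell_{k_0}\ge\Phi(0)=0$, we have $k_1>k_0$. This settles the cases $j=0$ and $T\le M$. Let $j\ge1$ and $T>M$, and assume the lemma at depth $j-1$.

*Step 1: the gates keep steps short.* We have $\Phi\le0$ on $\mathcal N(0)$. By (T2), no coordinate becomes touched while $\ell_k>2$. Discarding those initial times, we may assume that $\ell_{k_0}\le2$.

For $k<k_1$, let $i\ge1$ be least with $-iT/M<\ell_k-2$. Then $i\le2M$. While $\omega_i$ is untouched, its gate term is at most $-iT/M$ on the neighborhoods in (T2). By induction over the times up to $k$, it follows that $\omega_i\notin\mathcal T_{k+1}$. Hence $\ell_{k+1}\ge-iT/M\ge\ell_k-2-T/M$. We conclude that
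$$\ell_k-\ell_{k+1}\le\frac{3T}M,\qquad \|u^{k+1}-u^k\|\le\frac{21T}{cM},\qquad \ell_{k_0}-\ell_{k_1}\le2T. \tag{7}$$

*Step 2: the advances.* Since $z_{k_1}\ge-\ell_{k_1}\ge T$, there is a first time $k_2\le k_1$ at which $W\ge T$. No advance occurs later. Up to that time, $W$ is at least every earlier value of $z$. By Lemma 10(iii) and (T2), each selected slot is untouched when selected, so it is switched on.

By (7), every advance has $\alpha\le21T/(cM)\le T$. An advance that selects no slot, which we call *short*, therefore increases $W$ by $\alpha<8s_0$. An advance that selects $(s,b)$ increases $W$ by less than $42s$, where
$$s\le3T/(cM). \tag{8}$$
In both cases the increase is at most $T/4$. Hence the advances before time $k_2$ increase $W$ by at least $3T/4$ in total.

*Step 3: the phase of a slot.* Let $B=(s,b)$ be selected at time $k'<k_2$, and write $E=E_B$. Define $\ell^B_k$ by
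$$\ell_k=-z_k+K\big(t_B(z_k)+\ell_k^B-1\big). \tag{9}$$
Since $B$ is on, $\Phi_B(u^k_B)\le\ell^B_k$. Let $k''$ be the first time $k\ge k'$ at which $\ell^B_k\le-E$ or $|z_k-z_{k'}|>s$. We call $[k',k'')$ the *phase* of $B$.

We have $\ell^B_{k'}\ge0$, so $k''>k'$. Also $6s<z_{k'}-b<15s$, whereas the next advance requires $z>b+40s$. Thus $k''$ is no later than the next advance, and distinct phases are disjoint. During the phase,
$$5E<t_B(z_k)<16E,\qquad \pi_k:=\ell_k+z_k>K(4E-1)\ge1 .$$

Put $D^B_k=\operatorname{dist}(u_B^k,\{\Phi_B\le\ell^B_k-1\})\le2$. We claim that, during the phase,
$$D_k+\eta_j\le(D^B_k+\eta_{j-1})/K. \tag{10}$$
We construct three nonnegative displacements of $u^k$, which between them bring every term down to $\ell_k-1$.

First, put $\xi=\xi(u^k)$ and $\bar u=u^k+\xi$. The lag term equals $-z_k$ at $\bar u$. We check that the term of every other slot $B'$ that is on is at most $-z_k$ there.

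- If $B'=(s',b')$ was selected earlier, then $z_k\ge b'+40s'$. Hence $\tau=2t_{B'}(z_k)-40E_{B'}\ge t_{B'}(z_k)>0$. Since $\bar u_{B'}\ge\tau v_{B'}$, Lemma 10(i) gives $\Phi_{B'}(\bar u_{B'})\le-t_{B'}(z_k)$.
- If $B'$ is selected later, then it is untouched at time $k$ and $t_{B'}(z_k)<0$. Hence $\bar u_{B'}\ge0$ and $\Phi_{B'}(\bar u_{B'})\le0$.

These terms are therefore at most $\ell_k-\pi_k$ at $\bar u$, and at most $\ell_k$ at $u^k$. By convexity, the displacement $\xi/\pi_k$ makes them at most $\ell_k-1$. Its norm is at most $1/\Gamma_j$, because $\Gamma_j\|\xi\|\le\pi_k$.

Second, adding $(\Gamma_j\sqrt{2M})^{-1}$ to every $\omega_i$ lowers all gate terms by $1$. This displacement has norm $1/\Gamma_j$.

Third, let $u^*$ be the point nearest to $u^k_B$ in $\{\Phi_B\le\ell^B_k-1\}$, and add $(u^*-u^k_B)_+/K$ to $u_B$. By convexity and monotonicity, $\Phi_B$ becomes at most $\ell^B_k-1/K$. By (9), the term of $B$ becomes at most $\ell_k-1$. This displacement has norm at most $D_k^B/K$.

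All terms are nonincreasing, so the sum of the three displacements gives $\Phi\le\ell_k-1$. Hence $D_k\le D^B_k/K+\eta_j$. This is (10), because $2\eta_j=\eta_{j-1}/K$.

*Step 4: the conditions pass to the inner corridor.* By (9) and $0\le Kr_B\le1$,
$$K(\ell^B_k-\ell^B_{k+1})\ge\ell_k-\ell_{k+1}-\|u^{k+1}-u^k\| .$$
Combining this with (T3) and (10) gives, during the phase,
$$\ell^B_k-\ell^B_{k+1}\ge\Big(\frac c{2(D^B_k+\eta_{j-1})}-\frac{1+2/K}K\Big)\|u^{k+1}-u^k\| .$$
This implies (T3) for $\Phi_B$.

Next, suppose that a coordinate $i$ of $u_B$ lies in $\mathcal T_{k+1}\setminus\mathcal T_k$ for some $k$ in the phase. Take $u'$ from (T2). Then $u'_i\ge0$ and $t_B(z')<17E$, so the $i$th lag entry has a strictly negative argument. The only term that can depend on coordinate $i$ near $u'$ is the term of $B$. By the subdifferential rule for a maximum, that term is active at $u'$, and $\Phi_B$ has a subgradient at $u'_B$ with nonzero $i$th entry.

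The function $-z+Kt_B(z)$ is nonincreasing and $z'\ge z_k$. Thus (9) and $\Phi(u')\ge\ell_k-2$ give $\Phi_B(u'_B)\ge\ell^B_k-2/K$. This proves (T2) for $\Phi_B$.

*Step 5: counting.* Call the phase *complete* if $\ell^B_{k''}\le-E$. In that case $[k',k'']$ is a traversal of $\Phi_B$, so
$$k''-k'\ge n_{j-1}(E)=\min\Big\{\Big(\frac MK\Big)^{j-1},\ \frac s{s_0MQ^{j-1}}\Big\}.$$

In an incomplete phase, the path has length greater than $s$. By (T3) and (10), $\ell_k$ then falls by at least $cKs/7$. By (7), the values of $s$ over all incomplete phases sum to at most $14T/(cK)$. The corresponding advances increase $W$ by at most $588T/(cK)\le T/4$.

Short advances and advances with complete phases therefore account for an increase of at least $T/2$ before time $k_2$. Assign to each of them the iterations until the next advance. A short advance receives at least one iteration. Using (8), the number of iterations per unit increase of $W$ is, in both cases, at least
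$$\min\Big\{\frac{cM}{126T}\Big(\frac MK\Big)^{j-1},\ \frac1{42s_0MQ^{j-1}}\Big\}.$$
Multiply by $T/2$. Since $c/252\ge1/K$ and $84s_0\le QT^{1/3}$, the result is at least $n_j(T)$. ∎

### A.4 End of the proof

Return to the outermost corridor, and let $f(x)=\phi(U^\top x)$. Its minimum is $-2T_0$. If $x\in\Omega_0$ and $u=U^\top x$, then $\Phi(u)\le\phi(u)+\frac12\le\frac12$. Hence $x+(2T_0+\frac12)Uv$ is a minimizer, and $R=5T_0$ is valid.

Put $\ell_k=f(x^k)+\frac12$. Suppose that $\ell_k\le-T_0$ for some $k\le N$, and let $k_1$ be the first such time. We verify that $[0,k_1]$ is a traversal.

Condition (T1) follows from $\Phi\le\phi+\frac12$. For (T2), take $u'=\hat u^k$. It satisfies $F(u')\ge\phi(u^k)-\frac12=\ell_k-1>-2T_0$, so $F=\Phi$ near $u'$ and $\nabla\phi(u^k)\in\partial\Phi(u')$.

For (T3), every point with $\Phi\le\ell_k-1$ has $\phi\le F\le\phi(u^k)-\frac12$. Convexity gives $\|\nabla\phi(u^k)\|D_k\ge\frac12$. Now apply (2), using $\|\nabla f(x^k)\|=\|\nabla\phi(u^k)\|$ and $\|x^{k+1}-x^k\|\ge\|u^{k+1}-u^k\|$.

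Lemma 11 and (4) yield $k_1\ge(M/K)^d>N$, a contradiction. Thus $\ell_N>-T_0$, and $f(x^N)-f^*>T_0-\frac12\ge T_0/2$. ∎

## Appendix B. Proposition 8

At the end of a nonzero move along $-d$, the downward slope is at least
$$(1-2\theta)\|d\|\ge\frac{1-2\theta}{1+\theta}\|\nabla f(x)\|\ge c\|\nabla f(x)\| .$$
In Step 3 we have $\|g\|>\epsilon/R$, so (5) gives $\|\nabla f-g\|\le2h\|g\|$ on the segment $[y,x^+]$. Lemma 1(ii) therefore applies to both moves, and
$$f(x^+)\le f(y)-h(1-2h)\|g\|^2. \tag{11}$$
If the algorithm stops, then $f(y)-f^*\le R\|g\|\le\epsilon$.

For the analysis, maintain an affine function $a\le f$ with gradient $d$. Initially $a\equiv f^*$, and
$$a^+=(1-\eta)a+\eta\big(f(y)+g^\top(\cdot-y)\big).$$
Note that $m^{-2}\le\eta\le1/m\le h$. Put $q=g-d$ and
$$e=f(x)-a(x),\qquad e_y=f(y)-a(y),\qquad \Psi=e+\frac{m^2h}2\|d\|^2 .$$
Convexity gives $e_y\le e-\alpha q^\top d$. By (11) and the definition of $\eta$,
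$$e^+\le(1-\eta)e_y-hq^\top g+2h^2\|g\|^2+h\eta\,q^\top g,$$
$$\frac{m^2h}2\big(\|d^+\|^2-\|d\|^2\big)\le(\alpha+h)q^\top d+\frac h2\|q\|^2 .$$
We add these inequalities, using $2\|g\|^2+\|q\|\|g\|\le6\|q\|^2+5\|d\|^2$ and $h\le1/216$. The result is
$$\Psi^+\le\Psi-\eta e_y-\frac h4\|q\|^2+5h^2\|d\|^2 .$$

Let $\Delta=f(x)-f(y)$ and $V=\Psi+(f(x)-f^*)/m$. Since $e_y\ge\max\{0,e-\Delta\}$,
$$V^+\le V-\frac e{m^2}+5h^2\|d\|^2-\Big[\frac h4\|q\|^2+\frac{m-1}{m^2}\Delta\Big].$$
The bracket is at least $6h^2\|d\|^2$ in each of the two possible cases.

- If $\alpha<(m-1)h$, then either the test in Step 1 failed or $g^\top d=(1-2\theta)\|d\|^2$. In both situations $\|q\|\ge\theta\|d\|$, and $h\theta^2/4=6h^2$.
- If $\alpha=(m-1)h$, then $\Delta\ge(m-1)h\|d\|^2/3$. The bracket is at least $h\|d\|^2/12\ge6h^2\|d\|^2$.

It follows that $V^+\le V-h\Psi/m^2$.

The minorant gives $f(x)-f^*\le e+R\|d\|$. Also
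$$\frac{R\|d\|}m\le\frac{m^2h}4\|d\|^2+b,\qquad\text{where } b=\frac{R^2}{hm^4}.$$
Hence $V\le2\Psi+b$, and so
$$V^+-b\le\Big(1-\frac h{2m^2}\Big)(V-b).$$
By (5), $f(x^0)-f^*\le R^2+h\epsilon\le2\kappa\epsilon$, so initially $V\le4\kappa\epsilon$. After $k$ repetitions,
$$f(x)-f^*\le mV\le4m\kappa\epsilon\,\exp\Big(-\frac{hk}{2m^2}\Big)+\frac\epsilon2 .$$
Thus $\lceil(2m^2/h)\log(8m\kappa)\rceil$ repetitions suffice, and each consists of at most two iterations. ∎
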